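\documentclass[11pt,oneside,reqno]{amsart}
\usepackage{geometry,amssymb}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{assn}[thm]{Assumption}
\newtheorem{prob}[thm]{Problem}

\newcommand{\dd}{\mathop{}\!\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ct}{\mathcal{S}}
\newcommand{\ts}{\tilde s}
\newcommand{\tm}{\tilde m_f}
\newcommand{\tV}{\tilde V}

\begin{document}

\title[Dynamic minimisation of the commute time: a short proof]{Dynamic minimisation of the commute time with the drift fixed near both ends: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
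\keywords{Commute time; diffusion; stochastic control; random scale function}

\begin{abstract}
A regular diffusion on $[0,1]$, reflected at both ends, must travel to $1$ and then to $0$ at the least expected additive cost. It starts in $[i,1]$, its drift is prescribed on $[0,\ell]\cup[i,1]$, and the drift at any other level is chosen irrevocably on the first visit. We give a short proof of the formula of Hern\'andez-Hern\'andez and Jacka for the value function, for positive Borel data satisfying the integrability conditions that make the formula finite. Optional stopping expresses the cost of an adaptive control as an average of a deterministic functional plus a non-negative remainder, and the Cauchy--Schwarz inequality minimises that functional. As in the original proof, the relative normalisation of the scale on the two intervals may be changed if the process reaches $1$ before $\ell$. Without this convention the formula remains a lower bound and is exact when $\ell=0$, but it fails when $\ell>0$.
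\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be a diffusion on $[0,1]$, instantaneously reflected at both endpoints, which satisfies
\[
\dd X_t=\sigma(X_t)\dd B_t+\mu(X_t)\dd t\quad\text{on }(0,1).
\]
Its hitting times and its commute time are
\[
T_y:=\inf\{t\ge0:X_t=y\},\qquad \ct:=\inf\{t\ge T_1:X_t=0\}.
\]
The following problem models a question about simulated tempering (see \cite{ARR,JH}).

\begin{prob}\label{prob}
Given a positive function $f$, minimise $\E_x\int_0^{\ct}f(X_t)\dd t$. The drift is prescribed on a set $C$. At any other level it must be selected by the time $X$ first arrives there, and it cannot be revised.
\end{prob}

For a drift fixed in advance, the cost is given by a diffusion version of the commute time identity of \cite{CRRST}. Jacka and Hern\'andez-Hern\'andez \cite{JH} minimised this static cost, and solved Problem \ref{prob} when $C=[0,y)$ contains the starting point. In \cite[Theorem 4.2]{HJ} the same authors found the value function for $C=[0,\ell]\cup[i,1]$ and $x\ge i$. They obtain a candidate from an Euler--Lagrange equation and write it as the conjugate of a function $\Psi$, which they show to be convex. They then differentiate the conjugate in its argument and in a parameter, in order to verify that a Bellman process with infinite-dimensional state is a submartingale.

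Our purpose is to prove that result (Theorem \ref{main} below) without any of these steps. An exact identity, Proposition \ref{identity}, shows that adapting to the path before $T_1$ only averages a functional $G$ of deterministic scale functions. One application of the Cauchy--Schwarz inequality then minimises $G$. We work under Assumption \ref{standing}, which involves no smoothness, and we use no result from \cite{HJ} or \cite{JH}.

One point of formulation needs care. The nearly optimal controls in \cite{HJ} multiply the scale by a constant on one component of $C$, although the admissible class written down there does not provide for this. We admit such controls explicitly. When $\ell>0$ the theorem is false without them (Remarks \ref{convention} and \ref{strict}).

Several ingredients are borrowed. The deterministic payoff \eqref{GH} and the exponential tilt \eqref{tilt} are essentially those of \cite[Lemma 3.4 and proof of Theorem 4.2]{HJ}. An unweighted form of our Cauchy--Schwarz bound gives the static optimum of \cite{JH}; see also \cite[Remark 3.2]{HJ}. Computing Green functions by Tanaka's formula is classical, and the weight in our average is the density of a Doob $h$-transform (see \cite{PR}). What we add is the reduction of adaptive controls to deterministic ones, and the weighted form of the bound.

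Section 2 sets out the model. In section 3 we compute passage costs and minimise $G$. Section 4 contains the identity and the theorem, and section 5 some closing remarks.

\section{The model and some notation}

\subsection{The model}\label{model}
Fix Borel functions $\sigma,f:[0,1]\to(0,\infty)$ and put $\rho:=2f/\sigma^2$. Following \cite{HJ}, we control the scale measure rather than the drift. Let $\M$ be the set of measures $s(\dd y)=s'(y)\dd y$ on $[0,1]$, with $s'$ Borel and strictly positive, such that both $s$ and the speed measure $m(\dd y)=2\dd y/(\sigma^2s')(y)$ are finite. Write $m_f$ for the measure with density $m_f'=\rho/s'$, and set
\[
s(y):=s[0,y],\quad \ts(y):=s[y,1],\quad m_f(y):=m_f[0,y],\quad \tm(y):=m_f[y,1].
\]

\begin{defn}
A \emph{control started at $x$} consists of a random $s\in\M$, with jointly measurable density, and a continuous adapted $[0,1]$-valued process $X$ with $X_0=x$, on a filtered space satisfying the usual conditions. We require that $s'(X_\cdot)$ be predictable and that
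\begin{equation}\label{dyn}
U_t:=s(X_t)-s(x)=\int_0^ts'(X_u)\sigma(X_u)\dd B_u+K^0_t-K^1_t .
\end{equation}
Here $B$ is a Brownian motion, and the reflection term $K^z$ is continuous, adapted, non-decreasing, null at $0$, and grows only when $X=z$.
\end{defn}

We call a quantity \emph{known} at a stopping time $\tau$ if it is $\F_\tau$-measurable. Since $s'(y)=s'(X_{T_y})$, the restriction of $s'$ to the levels visited so far is always known.

Every deterministic $s\in\M$ gives a control, by the usual time change \cite[Chapter 5]{IM}. Fold a Brownian motion to get a reflected Brownian motion $R$ on $[0,s(1)]$, and run $s^{-1}(R)$ with the inverse of the clock $\int_0^\cdot(s'\sigma)^{-2}(s^{-1}(R_u))\dd u$. The clock is finite because $m$ is finite, and unbounded because $R$ is recurrent. This construction is measurable in $s$, so it can be restarted at a stopping time with a scale known at that time.

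We shall use the following facts about the local times $L^\alpha_t$ of a continuous semimartingale $U$ \cite[Chapter VI, \S1]{RY}. They have a version which is continuous in $t$ and c\`adl\`ag in $\alpha$, and $L^\alpha$ grows only when $U=\alpha$. Tanaka's formulae state that
\[
\dd(U-\alpha)^+=1_{(U>\alpha)}\dd U+\tfrac12\dd L^\alpha,\qquad
\dd(U-\alpha)^-=-1_{(U\le\alpha)}\dd U+\tfrac12\dd L^\alpha .
\]
Almost surely, the occupation formula $\int_0^tg(U)\dd\langle U\rangle=\int g(\alpha)L^\alpha_t\dd\alpha$ holds for all $t$ and all Borel $g\ge0$. It determines all the $L^\alpha$ pathwise, so after a stopping time Tanaka's formulae also hold at a random level known at that time.

\subsection{The control setting}
\begin{assn}\label{standing}
We are given levels $0\le\ell<i<1$, the set $C:=[0,\ell]\cup[i,1]$, and a deterministic $s_0\in\M$. Moreover $\sqrt\rho\in L^1[0,1]$ and $\int_C\rho/s_0'<\infty$.
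\end{assn}

The condition on $\sqrt\rho$ is \cite[Assumption 3.1]{HJ}. The conditions $i<1$ and $\int_C\rho/s_0'<\infty$ are implicit there, being needed for the formula to make sense. As in \cite{HJ} we use the following constants, computed with $s=s_0$:
\[
a:=\tm(i),\quad b:=\ts(i),\quad c:=m_f(\ell),\quad k:=s(\ell),\quad
\kappa:=\int_0^\ell m_f[v,\ell]\,s(\dd v),\quad \beta:=\int_\ell^i\sqrt\rho .
\]
All are finite, and $a,b,\beta>0$. There are two value functions, distinguished by a flag which is $0$ before level $1$ has been reached and $1$ afterwards.

\begin{defn}\label{adm}
For $x\in[0,1]$, let $\A^x_1$ be the set of controls started at $x$ for which $s'/s_0'$ is a (possibly random) constant on each of $[0,\ell]$ and $[i,1]$. For $x\in[i,1]$, let $\A^x_0$ consist of those members of $\A_1^x$ for which $s'=s_0'$ on $[i,1]$ and, on the event $(T_\ell<T_1)$, also on $[0,\ell]$. Define
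\[
\V(x,0):=\inf_{\A^x_0}\E\int_0^{\ct}f(X_t)\dd t,\qquad
\V(x,1):=\inf_{\A^x_1}\E\int_0^{T_0}f(X_t)\dd t .
\]
\end{defn}

\begin{rem}\label{convention}
Both classes contain every control with $s'=s_0'$ on $C$, which is the constraint written in \cite[\S2.2]{HJ}. The controls $\hat s^n$ used after $T_1$ in part 2 of the proof of \cite[Theorem 4.2]{HJ} do not satisfy that constraint: on $[i,1]$ they multiply $s_0'$ by a constant which tends to infinity. This preserves the drift inside $C$, and it gives the same process as dividing $s'$ by that constant below $i$. Definition \ref{adm} allows for this change of normalisation.
\end{rem}

\subsection{Heuristic for the proof}
Free levels that are still unvisited at $T_1$ can be crossed at almost no cost, by giving them a strong downward drift. So a free level $v$ matters only on the event $(T_v<T_1)$. Because $\ts(X)$ is a martingale until $T_0\wedge T_1$, an expectation over that event can be rewritten as a weighted expectation over $(T_0<T_1)$. The latter event is the same for every $v$, and on it the whole scale function has been chosen before $T_1$. We may therefore minimise path by path.

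\section{The candidate optimal payoff}

\subsection{Initial calculations}
We first check that the classical Green function formulae hold, in expectation, for a random scale. With $L$ the local time of the process $U$ in \eqref{dyn}, put
\[
A^y_t:=\tfrac12m_f'(y)L_t^{s(y)-s(x)}.
\]
Since $\dd\langle U\rangle_t=(s'\sigma)^2(X_t)\dd t$, the occupation formula and the substitution $\alpha=s(y)-s(x)$ give
\begin{equation}\label{occ}
\int_0^tf(X_u)\dd u=\int_0^1A^y_t\dd y .
\end{equation}

\begin{lem}\label{green}
For any control started at $x$, the times $T_0$ and $T_1$ are a.s.\ finite. For $0<y<1$,
\begin{align}
\E A^y_{T_1}&=\E\bigl[m_f'(y)\,\ts(y)1_{(T_y<T_1)}\bigr],\label{up}\\
\E A^y_{T_0}&=\E\bigl[m_f'(y)\,s(x\wedge y)\bigr]\quad\text{if $y\le x$, or if $s'|_{[x,y]}$ is known at time $0$.}\label{down}
\end{align}
\end{lem}

\begin{proof}
Fix $z\in\{0,1\}$. The paths of $U$ are bounded, and before $T_z$ only $K^{1-z}$ can grow. So the local martingale part of $U_{\cdot\wedge T_z}$ is pathwise bounded on one side, and hence converges \cite[Proposition V.1.8]{RY}. The reflection term then converges too. Thus $U_{\cdot\wedge T_z}$ is a semimartingale on the compact time interval $[0,\infty]$, and $\alpha\mapsto L^\alpha_{T_z}$ is c\`adl\`ag with compact support. Taking $f\equiv1$ in \eqref{occ} gives $T_z\le\frac12m[0,1]\sup_\alpha L^\alpha_{T_z}<\infty$.

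Now take $\tau=T_y$, except in the case $y>x$ of \eqref{down}, where we take $\tau=0$. Then $\alpha:=s(y)-s(x)$ and $m_f'(y)$ are known at $\tau$, and $L^\alpha_\tau=0$. In particular $A^y_{T_z}=0$ unless $\tau<T_z$. Put
\[
D:=(U-\alpha)^+\ \text{ if }z=1,\qquad D:=(U-\alpha)^-\ \text{ if }z=0 .
\]
The integrand in Tanaka's formula for $D$ vanishes when $X=1-z$, so $D-\frac12L^\alpha$ is a local martingale on $[\tau,T_z]$. Also $0\le D_t\le D_{T_z}$. Pass to the limit along a localising sequence, using monotone convergence for $L^\alpha$, and this bound with Fatou's lemma for $D$. We obtain
\[
\E\bigl[\tfrac12L^\alpha_{T_z}\bigm|\F_\tau\bigr]=\E\bigl[D_{T_z}-D_\tau\bigm|\F_\tau\bigr]\quad\text{on }(\tau<T_z).
\]
The increment $D_{T_z}-D_\tau$ equals $\ts(y)$ if $z=1$, and $s(x\wedge y)$ if $z=0$. Multiply by $m_f'(y)$ and take expectations.
\end{proof}

For deterministic $s$, \eqref{occ} and \eqref{down} say that the cost of going from $x$ to $0$ is the $s\otimes m_f$ measure of $\{(v,y):v<x\wedge y\}$. The pairs with $v$ and $y$ in the same component of $C$ contribute
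\begin{equation}\label{tV}
\tV(x):=\begin{cases}
\kappa+\int_i^x\tm(v)\,s(\dd v),& x\in[i,1],\\
\kappa,& x\in(\ell,i),\\
\int_0^xm_f[v,\ell]\,s(\dd v),& x\in[0,\ell].
\end{cases}
\end{equation}
We compute this with $s=s_0$. Constant factors on a component cancel in $s\otimes m_f$, so any scale in $\A_1^x$ gives the same number. Up to a null set, the remaining pairs satisfy $v\vee\ell<y\wedge i$. They therefore contribute at most $W(s,i)$, where
\[
W(s,j):=\iint1_{(v\vee\ell\,<\,y\wedge j)}\,s(\dd v)\,m_f(\dd y),\qquad 0\le j\le i .
\]

\subsection{A Cauchy--Schwarz approach}
The functional that will arise in section 4 is
\begin{equation}\label{G}
G(s):=m_f[0,1]+\int_0^i\frac{\tm(v\vee\ell)}{\ts(v\vee\ell)}\,s(\dd v).
\end{equation}
Let $G_*$ be its infimum over $\M_C:=\{s\in\M:s'=s_0'\text{ on }C\}$. For $b\le u\le q$, define
\[
h_q(u):=1+\frac kq+\ln\frac qu\ \ge1,\qquad N(q):=\int_b^q\frac{\dd u}{h_q(u)} .
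\]

\begin{lem}\label{CS}
We have $\displaystyle G_*=c+\inf_{q>b}\Bigl\{a\,h_q(b)+\frac{\beta^2}{N(q)}\Bigr\}$.
\end{lem}

\begin{proof}
Given $s\in\M_C$, put $q:=\ts(\ell)>b$ and
\[
H(y):=1+\int_0^y\frac{s(\dd v)}{\ts(v\vee\ell)}=h_q(\ts(y)),\qquad y\in[\ell,i].
\]
Fubini's theorem turns \eqref{G} into
\begin{equation}\label{GH}
G(s)=c+\int_\ell^1H(y\wedge i)\,m_f(\dd y)=c+a\,h_q(b)+\int_\ell^i\frac{\rho H}{s'} .
\end{equation}
The substitution $u=\ts(y)$ shows that $\int_\ell^is'/H=N(q)$, which depends on $s$ only through $q$. By the Cauchy--Schwarz inequality,
\[
\beta^2\le\int_\ell^i\frac{s'}{H}\,\int_\ell^i\frac{\rho H}{s'}=N(q)\int_\ell^i\frac{\rho H}{s'} .
\]
This proves the lower bound for $G_*$.

Conversely, fix $q>b$ and $\varepsilon>0$. Put $w:=\sqrt\rho+\varepsilon s_0'$ and $\lambda:=N(q)/\int_\ell^iw$. Let $s'=s_0'$ on $C$, and define $s$ between $\ell$ and $i$ by
\begin{equation}\label{opt}
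\int_b^{\ts(y)}\frac{\dd u}{h_q(u)}=\lambda\int_y^iw .
\end{equation}
Then $\ts(\ell)=q$ and $s'=\lambda wH\ge\lambda\varepsilon s_0'$ on $(\ell,i)$. So the speed measure is finite and $s\in\M_C$. Finally,
\[
\int_\ell^i\frac{\rho H}{s'}=\frac1\lambda\int_\ell^i\frac\rho w\le\frac\beta\lambda=\frac{\beta(\beta+\varepsilon s_0[\ell,i])}{N(q)},
\]
and we let $\varepsilon\downarrow0$.
\end{proof}

\subsection{The closed form}
A change of variable puts this in the notation of \cite{HJ}. Let
\[
\delta:=\frac kb,\qquad p(y):=1+\frac\delta y+\ln y,\qquad \phi(z):=\int_z^\infty\frac{\dd u}{ue^u}.
\]
The minimum of $p$ on $[1,\infty)$ is $\gamma:=p(\delta\vee1)$. Let $p^{-1}:[\gamma,\infty)\to[\delta\vee1,\infty)$ be the increasing inverse of $p$, and put
\[
\Psi(z):=\frac{e^{-z}}{\phi(z-\ln p^{-1}(z))-\phi(z)}\in(0,\infty],\qquad
\Psi^*(r):=\inf_{z\ge\gamma}\{rz+\Psi(z)\}.
\]

\begin{lem}\label{closed}
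We have $bG_*=bc+\beta^2\Psi^*(ab/\beta^2)$.
\end{lem}

\begin{proof}
Since $\partial_qh_q(u)=(q-k)/q^2$, raising any $q\in(b,k)$ to $k$ lowers $h_q$ and raises $N(q)$. So in Lemma \ref{CS} we may take the infimum over $q\ge b\vee k$, with $1/N(b)=\infty$. This range is parametrised by $z:=h_q(b)=p(q/b)\ge\gamma$. The substitution $v=h_q(u)$, that is $u=be^{z-v}$, gives
\[
N(q)=be^z\bigl[\phi(z-\ln(q/b))-\phi(z)\bigr]=b/\Psi(z).
\]
Hence $b\{ah_q(b)+\beta^2/N(q)\}=abz+\beta^2\Psi(z)$.
\end{proof}

\section{The dynamic solution}

For a control in $\A_0^x$, write
\[
J:=\E\int_0^{\ct}f(X_t)\dd t,\qquad I:=i\wedge\inf_{t\le T_1}X_t,\qquad Z:=s[0,1]\,1_{(T_0<T_1)} .
\]
We use the convention $0\cdot\infty=0$.

\begin{prop}\label{identity}
Suppose that Assumption \ref{standing} holds, let $x\in[i,1]$, and take any control in $\A^x_0$. If $\E s[0,1]=\infty$ then $J=\infty$. Otherwise $\E Z=\ts_0(x)$ and
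\begin{equation}\label{key}
J=\tV(x)+\E[Z\,G(s)]+\E W(s,I).
\end{equation}
\end{prop}

\begin{proof}
The process $X_{T_1+\cdot}$, with the same $s$, is a control started at $1$. Apply \eqref{up} to $X$ and \eqref{down} to $X_{T_1+\cdot}$. By \eqref{occ} and Fubini's theorem,
\begin{equation}\label{J}
J=\E\int_0^1\ts(y)1_{(T_y<T_1)}\,m_f(\dd y)+\E\int_0^1\tm(v)\,s(\dd v).
\end{equation}
The second term is at least $a\,\E s[0,i]=a(\E s[0,1]-b)$, which proves the first claim.

Suppose that $\E s[0,1]<\infty$. The process $\ts(X_t)=\ts_0(x)-U_t$, stopped at $T_0\wedge T_1$, is a local martingale dominated by $s[0,1]$. It is therefore a uniformly integrable martingale. Its terminal value is $Z$, so $\E Z=\ts_0(x)$. For $v<x$, the variable $Z$ vanishes off $(T_v<T_1)$, and optional stopping at $T_v\wedge T_1$ gives
\begin{equation}\label{OS}
\E\bigl[\xi\,\ts(v)1_{(T_v<T_1)}\bigr]=\E[\xi Z]\qquad\text{for every $\xi\ge0$ known at $T_v$.}
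\end{equation}

Consider the first term of \eqref{J}. Every level $y\in(x,1)$ is visited before $T_1$. For $y<x$ we use \eqref{OS} at level $y$ with $\xi=m_f'(y)$. The first term is thus
\begin{equation}\label{first}
\int_x^1\ts\dd m_f+\E\bigl[Z\,m_f[0,x]\bigr].
\end{equation}

For the second term, write
\[
\int_0^1\tm\dd s=\tV(x)+\int_x^1\tm\dd s+\int_0^i\tm(v\vee\ell)\,s(\dd v).
\]
In the last integral, those $v$ with $v\vee\ell<I$ contribute $W(s,I)$. The other $v<i$ are those with $T_{v\vee\ell}<T_1$. For these we use \eqref{OS} at level $v\vee\ell$ with
\[
\xi=s'(v)\,\tm(v\vee\ell)/\ts(v\vee\ell).
\]
This is known at $T_{v\vee\ell}$: the levels in $[v\vee\ell,x]$ have been visited, $s'=s_0'$ above $x$, and $s'(\ell)$ determines $s'$ below $\ell$. The second term of \eqref{J} is thus
\begin{equation}\label{second}
\tV(x)+\int_x^1\tm\dd s+\E\Bigl[Z\int_0^i\frac{\tm(v\vee\ell)}{\ts(v\vee\ell)}\,s(\dd v)\Bigr]+\E W(s,I).
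\end{equation}
Integration by parts gives $\int_x^1\ts\dd m_f+\int_x^1\tm\dd s=\ts(x)\tm(x)=\E[Z\,\tm(x)]$. So \eqref{first} and \eqref{second} add up to \eqref{key}.
\end{proof}

We can now prove the theorem of Hern\'andez-Hern\'andez and Jacka \cite[Theorem 4.2]{HJ}.

\begin{thm}\label{main}
Under Assumption \ref{standing}, the value functions of Definition \ref{adm} are
\begin{align*}
\V(x,0)&=\tV(x)+\frac{\ts_0(x)}{b}\Bigl(bc+\beta^2\Psi^*\Bigl(\frac{ab}{\beta^2}\Bigr)\Bigr),&&x\in[i,1],\\
\V(x,1)&=\tV(x),&&x\in[0,1],
\end{align*}
where $\tV$ is given by \eqref{tV}. In particular, $\V(i,0)=\kappa+bc+\beta^2\Psi^*(ab/\beta^2)$.
\end{thm}

\begin{proof}
By Lemma \ref{closed}, the first assertion says that $\V(x,0)=\tV(x)+\ts_0(x)G_*$.

\smallskip
\noindent 1. \emph{Lower bounds.} Take a control in $\A_0^x$ with $J<\infty$. If $Z>0$ then $T_\ell<T_1$, so $s\in\M_C$ and $G(s)\ge G_*$. Since $W\ge0$, \eqref{key} gives $J\ge\tV(x)+\ts_0(x)G_*$.

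Now take a control in $\A_1^x$. In \eqref{occ}, at $t=T_0$, keep only the levels $y<\ell$ and, if $x\ge i$, the levels $y>i$. For each of these, either $y\le x$, or $x$ and $y$ lie in the same component of $C$. In the latter case $s'$ is known on that component at time $0$, being determined by $s'(x)$. So \eqref{down} applies. Writing $s(x\wedge y)=\int1_{(v<x\wedge y)}s(\dd v)$ and keeping only those $v$ in the component of $y$, we see that the cost is at least $\tV(x)$.

\smallskip
\noindent 2. \emph{Upper bounds.} Fix a deterministic $s\in\M_C$ with $G(s)<\infty$, so that $m_f[0,1]<\infty$. For $n\ge1$ and $j\in[0,i]$, define $s_{n,j}\in\M$ by
\begin{equation}\label{tilt}
s_{n,j}'(v):=s'(v)\exp\bigl(-n\,(j-(v\vee\ell))^+\bigr).
\end{equation}
This scale equals $s$ on $[j,1]$ and is a constant multiple of $s$ on $[0,\ell]$. If $j\le\ell$ it equals $s$ everywhere. By dominated convergence,
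\begin{equation}\label{W0}
W(s_{n,j},j)=\iint1_{(v\vee\ell\,<\,y\wedge j)}\,e^{-n((y\wedge j)-(v\vee\ell))}\,s(\dd v)\,m_f(\dd y)\longrightarrow0
\quad\text{as }n\to\infty,
\end{equation}
and all these quantities are bounded by $s[0,1]\,m_f[0,1]$.

The deterministic control $s_{n,i}$ belongs to $\A_1^x$ and costs at most $\tV(x)+W(s_{n,i},i)$. Hence $\V(x,1)\le\tV(x)$.

For $x\ge i$, run the diffusion with scale $s$ until $T_1$, and then continue with scale $s_{n,I}$, as in section \ref{model}. The two densities agree at every level visited by time $T_1$, so this is a control with random scale $s_{n,I}\le s$. On $(T_\ell<T_1)$, and in particular when $Z>0$, we have $s_{n,I}=s$. So the control belongs to $\A_0^x$, and by \eqref{key} its cost is
\[
\tV(x)+\ts_0(x)G(s)+\E W(s_{n,I},I).
\]
The law of $I$ does not depend on $n$, so the last term tends to $0$ by \eqref{W0} and bounded convergence. Taking the infimum over $s$ completes the proof.
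\end{proof}

The controls in part 2 are functionals of the path of $X$. It therefore makes no difference whether one works on canonical path space, as in \cite{HJ}, or allows general filtrations.

\begin{rem}\label{strict}
Suppose that we insist that the measures $s$ and $s_0$ agree on $C$ on every path. Part 1 of the proof shows that both formulae remain lower bounds. If $\ell=0$ they remain exact, since the controls \eqref{tilt} satisfy this constraint. If $\ell>0$, the theorem fails for this smaller class. Indeed, for $x\ge i$ formula \eqref{down} holds for every $y$, and the pairs $(v,y)\in[0,\ell]\times[i,1]$ contribute the fixed amount $ka>0$. Every such control therefore costs at least $\tV(x)+ka$ to reach $0$.
\end{rem}

\section{Concluding remarks and further problems}

The proof also identifies the best scale to use before $T_1$. The function minimised in Lemma \ref{CS} is continuous and tends to infinity at both ends of $(b,\infty)$, so it has a minimiser $q$. Equation \eqref{opt} with $\varepsilon=0$ then gives
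\[
s'(y)=\frac{N(q)}{\beta}\sqrt{\rho(y)}\;h_q(\ts(y)),\qquad \ell<y<i,
\]
and $G(s)=G_*$. This scale belongs to $\M_C$ whenever $1/(\sigma\sqrt f)$ is integrable on $(\ell,i)$, for example when $f$ is bounded away from $0$.

One might instead let the controller choose the constant $\theta=s'/s_0'$ on $[0,\ell]$ even when $\ell$ is reached before $1$. The proof of Proposition \ref{identity} does not use the condition $\theta=1$. The value of this variant is therefore obtained by replacing $(k,c)$ with $(\theta k,c/\theta)$ in the formula for $\V(x,0)$, and taking the infimum over $\theta>0$.

We have not computed the value for the smaller class of Remark \ref{strict} when $\ell>0$. Nor have we treated constraint sets with several gaps, a problem raised in \cite{HJ}. It would be interesting to know whether \eqref{OS} leads to explicit solutions in those cases.

\begin{thebibliography}{9}

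\bibitem{ARR} Atchad\'e, Y., Roberts, G. O. and Rosenthal, J. S. (2011), Towards optimal scaling of Metropolis-coupled Markov chain Monte Carlo, \emph{Statistics and Computing} 21, 555--568.

\bibitem{CRRST} Chandra, A. K., Raghavan, P., Ruzzo, W. L., Smolensky, R. and Tiwari, P. (1989), The electrical resistance of a graph captures its commute and cover times, \emph{Proceedings of the 21st ACM Symposium on Theory of Computing}.

\bibitem{HJ} Hern\'andez-Hern\'andez, M. E. and Jacka, S. D. (2024), Dynamic minimisation of the commute time for a one-dimensional diffusion, arXiv:2403.06715. Our citations refer to the version of March 2024.

\bibitem{IM} It\^o, K. and McKean, H. P. (1974), \emph{Diffusion Processes and their Sample Paths}, Springer, Berlin.

\bibitem{JH} Jacka, S. D. and Hern\'andez-Hern\'andez, M. E. (2022), Minimising the expected commute time, \emph{Stochastic Processes and their Applications}, 729--751; arXiv:1207.2719.

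\bibitem{PR} Perkowski, N. and Ruf, J. (2012), Conditioned martingales, \emph{Electronic Communications in Probability} 17; arXiv:1203.2587.

\bibitem{RY} Revuz, D. and Yor, M. (1999), \emph{Continuous Martingales and Brownian Motion}, 3rd edition, Springer, Berlin.

\end{thebibliography}

\end{document}
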